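# Square-Root Limits of Max-Type Small-Gain Certificates for Synchronization by Static Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ardelean, Casadei and Frasca certify practical synchronization of heterogeneous linear agents by a fixed-dimension linear matrix inequality (LMI) and a small-gain condition. We determine how far this method can go. For controllable agents whose nominal eigenvalues all lie on the stability boundary, we characterize the graphs on which their conditions can be met for some positive heterogeneity bound. The answer involves an index $\nu\ge n/m$, for $n$ states and $m$ inputs. With normalized weights, it is $r<1/\nu$, where $r$ is the spectral radius of the follower graph. A sharper use of the same LMI reaches exactly $r<1/\sqrt\nu$. Our main result is that, in discrete time and with a common static gain, non-quadratic storage functions cannot improve this in the worst case. For each even $m$ we construct oscillators of arbitrarily large order, with $\nu=n/m$, for which any max-separable Lyapunov function forces $r<\sqrt{m/n}+m^3/n$. For these agents, the same two bounds enclose the true threshold for synchronization by one static gain over all switching networks. In continuous time, piecewise-quadratic storage functions reach every leader-rooted graph.

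## I. Introduction

Small-gain arguments turn a calculation on one agent into a guarantee for a network of any size. In Lyapunov form, they combine local Input-to-State Stability (ISS) estimates into a global function $\max_i W_i(e_i)$ [2], called max-separable [3]. Ardelean, Casadei and Frasca [1] use this construction to design a common static gain for heterogeneous linear agents, in continuous time (CT) and discrete time (DT). They identify their common Lyapunov matrix as a main source of conservatism and propose richer Lyapunov functions as a remedy. We ask how much such a remedy can achieve.

Earlier work on conservatism addresses different questions. Tightness results for small-gain theorems construct a bad system for prescribed gains [4], whereas here the system is prescribed and the designer optimizes the gains. Finite-step small-gain conditions are non-conservative [5], but they use several steps of the interconnected dynamics. Peng and Liu [6] study the loss caused by restricting the information that subsystems report. Synchronization itself is not the obstacle, since identical neutrally stable agents can be synchronized by static coupling on any fixed rooted graph [7]. We are not aware of an earlier dimension-dependent lower bound covering all static gains and all max-separable Lyapunov functions.

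We consider controllable agents with nominal spectrum on the stability boundary. Let $r<1$ be the spectral radius of the degree-normalized follower adjacency matrix. The contributions are the following.

- We compute the best interconnection gain attainable in the LMIs of [1]. This gives a necessary and sufficient graph condition for the theorem of [1] to apply at sufficiently small heterogeneity.
- For normalized weights, we extend the reach of the same LMIs from $r<1/\nu$ to $r<1/\sqrt\nu$. No maximum of scaled copies of a quadratic form reaches further.
- In DT, for fixed even $m$, we construct agents for which arbitrary agent-dependent storage functions gain at most a factor $1+O(n^{-1/2})$. For oscillators with random frequencies they gain at most $O(\sqrt{\log n})$, with high probability.
- For these DT agents, the obstruction becomes an actual loss of synchronization under switching. In CT, it disappears once non-quadratic storage functions are allowed.

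Several ingredients come from other work. The synthesis uses parametric Lyapunov equations [8], [9], with an input weight that we obtain by duality. Bounding an $\ell_1$ norm from below through power sums is Bourgain's idea from Schäffer's problem [10], whose sharp constant was recently found in [11]. Difference sets were used for power sums in [12]. The estimates in [10], [11] place the interpolation nodes off the unit circle. Our nodes lie on it, where power sums keep returning close to their maximum and that argument alone gives only a trivial bound. We control these returns by a dimension count, similar to leverage-score estimates for exponential sums [13]. Measuring invariant sets by their mean width then gives the sharp constant.

Section II collects the tools and Section III states the problem. Section IV contains the results and proofs, Section V gives examples, and Section VI concludes.

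### Notation

As in [1], $\delta x$ is $\dot x$ in CT and $x[k+1]$ in DT. For a scalar function, $\delta V$ is the upper right Dini derivative along solutions in CT, and $V[k+1]-V[k]$ in DT. We write $\rho$ for the spectral radius, $\|x\|_P^2=x^\top Px$, and $a_+=\max\{a,0\}$. Sums of sets are Minkowski sums. Vector inequalities are entrywise.

## II. Preliminaries on Max-Separable Lyapunov Functions and Convexity

**Definition 1 (Max-separable Lyapunov function).** For a linear system with state $e=\operatorname{col}(e_1,\dots,e_N)$, this is a function $W(e)=\max_iW_i(e_i)$ such that each $W_i$ is continuous, positive definite and radially unbounded, and $\delta W<0$ whenever $e\ne0$.

The $W_i$ need not be equal, convex or homogeneous. We use four standard facts.

**(F1) Nonnegative matrices.** If $M\ge0$ and $c>0$, then $(Mc)_i\ge\rho(M)c_i$ for some $i$. If $r'>\rho(M)$, there is $c>0$ with $Mc\le r'c$.

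**(F2) Mean width.** For nonempty compact $C\subset\mathbb R^m$, let $\omega(C)$ be the average of $\max_{y\in C}f^\top y$ over unit vectors $f$. The functional $\omega$ is nonnegative, monotone, Minkowski additive, positively homogeneous and orthogonally invariant. It vanishes only on singletons. The map $M\mapsto\omega(MC)$ is a seminorm on $m\times m$ matrices.

**(F3) Auerbach's lemma.** For a seminorm $\mathsf N$ on a real space of dimension $J$, there are at most $J$ vectors $G_a$ with $\mathsf N(G_a)=1$ and the following property. Every $G$ with $\mathsf N(G)\le1$ equals $\sum_a\beta_aG_a$, with $|\beta_a|\le1$, plus a vector of seminorm zero.

**(F4) Singer's theorem [14].** Let $q$ be a prime power and $\ell=q^2+q+1$. There are residues $g_1,\dots,g_{q+1}$ modulo $\ell$ such that every nonzero residue is a difference $g_a-g_b$ in exactly one way.

## III. Problem Formulation

### A. Network Model

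A leader and $N$ followers evolve according to
$$
\delta x_0=(A+\Delta_0)x_0,\qquad \delta x_i=(A+\Delta_i)x_i+BK\sum_{j=0}^Na_{ij}(x_i-x_j),
$$
where $x_i\in\mathbb R^n$, $B\in\mathbb R^{n\times m}$ has rank $m$, and $\|\Delta_i\|\le\bar\delta$. The weights are nonnegative, $a_{ii}=0$, and the graph has a spanning tree rooted at the leader. Put
$$
d_i=\sum_{j=0}^Na_{ij},\quad D=\operatorname{diag}(d_1,\dots,d_N),\quad \mathcal A=[a_{ij}]_{i,j=1}^N,\quad r=\rho(D^{-1}\mathcal A)<1 .
$$
The weights are *normalized* if $D=I$. Each follower can arrange this locally by dividing its input by $d_i$, which leaves $r$ unchanged.

**Assumption 1 (Critical agents).** The pair $(A,B)$ is controllable. All eigenvalues of $A$ lie on the imaginary axis in CT, or on the unit circle in DT.

This assumption is in force throughout. It covers the oscillators of [1].

**Definition 2 (Underactuation index).** Let
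$$
\nu=\max_U\frac{n-\dim U}{\dim(U+\operatorname{im}B)-\dim U},
$$
where $U$ ranges over the $A$-invariant subspaces other than $\mathbb R^n$.

Thus $\nu$ is the largest ratio of states to independent inputs in a quotient system. Taking $U=\{0\}$ gives $\nu\ge n/m$. If $[B,AB,\dots,A^{p-1}B]$ is onto, it is also onto in every quotient, so $\nu\le p$. In particular, $\nu=n$ when $m=1$.

### B. Error Dynamics

The errors $e_i=x_i-x_0$ satisfy
$$
\delta e_i=(A+\Delta_i)e_i+BK(d_ie_i-v_i)+w_i,\qquad v_i=\sum_{j=1}^Na_{ij}e_j,\tag{1}
$$
with $w_i=(\Delta_i-\Delta_0)x_0$. *Practical synchronization* means that (1) is ISS with respect to $x_0$. The *nominal network* is (1) with $\Delta_0=\dots=\Delta_N=0$. It is admissible for every $\bar\delta\ge0$, so every robust certificate must cover it.

Let $V(e)=e^\top Pe$. The LMIs in [1, Propositions 1 and 2] are linearized forms of the following requirement, which we call *the LMI*. There are $P\succ0$, $K$ and $\alpha,\gamma,\eta,\mu>0$ such that
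$$
\delta V\le-\alpha V(e)+\gamma V(v)+\eta\|w\|^2+\mu\big(\|g\|^2-\bar\delta^2\|e\|^2\big)\tag{2}
$$
along $\delta e=Ae+BK(de-v)+w+g$, for all $e,v,w,g$ and $d\in\{d_{\min},d_{\max}\}$. Theorem 1 of [1] derives practical synchronization from (2) and
$$
\gamma\,\rho(D\mathcal A)<\alpha .\tag{3}
$$

**Remark 1 (Nominal reduction).** Setting $w=g=0$ in (2) gives
$$
\delta V\le-\alpha V(e)+\gamma V(v)\quad\text{along}\quad\delta e=Ae+BK(de-v).\tag{4}
$$
Conversely, suppose (4) holds. Decreasing $\alpha$ and increasing $\gamma$ by arbitrarily small amounts makes it strict for $(e,v)\ne0$. By a Schur complement, (2) then holds strictly for $\bar\delta=0$ and large $\eta,\mu$. It therefore holds for some $\bar\delta>0$.

### C. Certification Objective

**Problem 1.** Determine the graphs on which some gain $K$ can be certified, first by (2)–(3), then by a maximum of quadratic forms, and finally by any max-separable Lyapunov function.

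## IV. Main Results

We first compute the optimal ratio $\gamma/\alpha$ in (4), which settles the case of a common quadratic form. We then treat arbitrary storage functions in DT and in CT.

### A. Optimal Dissipativity Gains

The lower bound rests on the fact that a small neighbor signal can hide a large local error from the controller.

**Lemma 1 (Masking).** For every $P\succ0$ and every $K$, there are $e,v$ with $V(e)=1$ and $V(v)=1/\nu$ such that $\delta V\ge0$ along $\delta e=Ae+BK(e-v)$.

*Proof.* Use the inner product defined by $P$. Let $U$ attain the maximum in Definition 2, and let $\pi$ be the orthogonal projection onto $U^\perp$. Put $n'=\dim U^\perp$ and $m'=\operatorname{rank}\pi B$, so that $\nu=n'/m'$. The map $A'=\pi A|_{U^\perp}$ represents $A$ on $\mathbb R^n/U$. Its eigenvalues are therefore eigenvalues of $A$.

Since $\pi BK$ has rank at most $m'$, there is an orthonormal basis $f_1,\dots,f_{n'}$ of $U^\perp$ with $\pi BKf_l=0$ for $l>m'$. For independent uniform signs $\epsilon_l$, set
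$$
e=\frac1{\sqrt{n'}}\sum_{l\le n'}\epsilon_lf_l,\qquad v=\frac1{\sqrt{n'}}\sum_{l\le m'}\epsilon_lf_l .
$$
Then $V(e)=1$, $V(v)=1/\nu$ and $\pi\,\delta e=A'e$.

In CT, $\delta V=2\langle e,A'e\rangle$ has mean $2\operatorname{tr}A'/n'=0$. In DT, $\delta V\ge V(A'e)-1$, and the right side has mean $\|A'\|_F^2/n'-1$. This is nonnegative, because the squared Frobenius norm is at least the sum of the squared moduli of the eigenvalues. In both cases some choice of signs gives $\delta V\ge0$. ∎

**Lemma 2 (Matching synthesis).** For every $\nu'>\nu$ and $\bar d\ge1$, there are $P\succ0$, $K$ and $\alpha\in(0,1)$ such that (4) holds with $\gamma=\nu'\alpha$ for all $d\in[1,\bar d]$.

*Proof.* Put $\gamma=\nu'\alpha$. Choose $\alpha$ so small that $\gamma\le1/\bar d$ and, in DT, $1+\gamma>(1-\alpha)^{-\nu}$. Define
$$
\mathcal L(X)=\begin{cases}AX+XA^\top+\alpha X&\text{in CT},\\ (1-\alpha)^{-1}AXA^\top-X&\text{in DT}.\end{cases}
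$$
By Assumption 1, $\mathcal L$ is invertible on symmetric matrices.

*Step 1: choice of the input weight.* We claim that some $Q\succ0$ satisfies
$$
BQB^\top\prec\gamma X,\qquad X:=\mathcal L^{-1}(BQB^\top).\tag{5}
$$
Otherwise the convex cone $\{\gamma\mathcal L^{-1}(BQB^\top)-BQB^\top:Q\succ0\}$ misses the open positive definite cone. Separation gives a nonzero $Z\succeq0$ such that
$$
B^\top ZB\succeq\gamma B^\top YB,\qquad\text{where }\mathcal L^*(Y)=Z.\tag{6}
$$
In CT and DT respectively,
$$
Y=\int_0^\infty e^{-\alpha t}e^{-A^\top t}Ze^{-At}\,dt,\qquad Y=\sum_{t\ge1}(1-\alpha)^t(A^{-t})^\top ZA^{-t}.
$$
Hence $Y\succeq0$, and $U=\ker Y$ is the unobservable subspace of $(Z,A)$. It is $A$-invariant, proper and contained in $\ker Z$.

Pass to $\mathbb R^n/U$, with $n'$ states, $m'$ independent inputs and induced matrix $A'$. Choose coordinates there in which $Y=I$. By (6), $Z$ has at least $m'$ eigenvalues not smaller than $\gamma$, and its other eigenvalues are nonnegative. In CT, $Z=A'+A'^\top+\alpha I$, so $m'\gamma\le\operatorname{tr}Z=n'\alpha$. In DT, $I+Z=(1-\alpha)^{-1}A'^\top A'$, so
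$$
(1+\gamma)^{m'}\le\det(I+Z)=(1-\alpha)^{-n'}.
$$
Since $n'/m'\le\nu$, each conclusion contradicts the choice of $\gamma$. This proves (5), which also gives $X\succ0$.

*Step 2: completion of squares.* Put $P=X^{-1}$ and $R=Q^{-1}$. Inequality (5) gives $B^\top PB\preceq\gamma R$ and $PBQB^\top P\preceq\gamma P$.

In CT, set $S=R$ and $K=-S^{-1}B^\top P$. The equation for $X$ reads $A^\top P+PA+\alpha P=K^\top SK$.

In DT, set $S=R+B^\top PB$ and $K=-S^{-1}B^\top PA$. Inverting $(1-\alpha)^{-1}AXA^\top=X+BQB^\top$ gives $A^\top PA-(1-\alpha)P=K^\top SK$. Moreover, (5) gives $AXA^\top\preceq(1-\alpha)(1+\gamma)X$, which is equivalent to $A^\top PA\preceq(1-\alpha)(1+\gamma)P$.

In both domains we thus have $S\preceq(1+\gamma)R$ and $K^\top SK\preceq\gamma P$. Expanding along $\delta e=Ae+Bu$ gives
$$
\delta V+\alpha V(e)=\|u-Ke\|_S^2-\|u\|_R^2 .
$$
For $u=K(de-v)$ we have $u-Ke=(1-1/d)u-Kv/d$. By convexity,
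$$
\delta V+\alpha V(e)\le\big[(1-1/d)(1+\gamma)-1\big]\|u\|_R^2+\frac1d\|Kv\|_S^2\le\gamma V(v),
$$
where the bracket is nonpositive because $\gamma\le1/d$. ∎

### B. Exact Reach of Quadratic Certificates

**Theorem 1 (Quadratic thresholds).** Under Assumption 1, the following hold in both CT and DT.

1. Conditions (2)–(3) can be met for some $\bar\delta>0$ if and only if
$$
\nu\,\rho(D\mathcal A)<d_{\min}^2 .\tag{7}
$$
Condition (7) is necessary even for $\bar\delta=0$. For normalized weights it reads $r<1/\nu$.
2. For normalized weights, (2) together with $\gamma r^2<\alpha$ implies practical synchronization. These conditions can be met for some $\bar\delta>0$ whenever $r<1/\sqrt\nu$.
3. For any weights and any $K$, if the nominal network has a Lyapunov function $\max_iV(e_i)/c_i^2$ with $c>0$, then $r<1/\sqrt\nu$. If $m=1$, the same holds for $\max_ie_i^\top P_ie_i$ with arbitrary $P_i\succ0$.

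*Proof.* (1) Take $e,v$ from Lemma 1 for the gain $d_{\min}K$. Apply (4) with $d=d_{\min}$ to the pair $(e,d_{\min}v)$. This yields
$$
\gamma/\alpha\ge\nu/d_{\min}^2,\tag{8}
$$
so (3) implies (7). Conversely, apply Lemma 2 with $\bar d=d_{\max}/d_{\min}$ and divide its gain by $d_{\min}$. Then (4) holds with $\gamma/\alpha=\nu'/d_{\min}^2$. Take $\nu'$ close to $\nu$ and use Remark 1.

(2) Choose $r'>r$ with $\gamma r'^2<\alpha$, and choose $c>0$ with $\mathcal Ac\le r'c$. Let $W=\max_iV(e_i)/c_i^2$. The triangle inequality gives
$$
V(v_i)\le\Big(\sum_{j\ge1}a_{ij}c_j\Big)^2W\le r'^2c_i^2W .
$$
Use (2) with $g=\Delta_ie_i$. In CT, apply it to the maximizing indices. In DT, apply it to all indices, noting that (4) forces $\alpha\le1$. In both cases,
$$
\delta W\le-(\alpha-\gamma r'^2)W+\eta\max_i\|w_i\|^2/c_i^2 .\tag{9}
$$
Since $\|w_i\|\le2\bar\delta\|x_0\|$, this proves ISS. Feasibility follows from Lemma 2 and Remark 1.

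(3) Suppose $r\ge1/\sqrt\nu$. By (F1), some $i$ has $\kappa:=d_ic_i/\sum_{j\ge1}a_{ij}c_j\le\sqrt\nu$. Take $e,v$ from Lemma 1 for the gain $d_iK$. Set $e_i=c_ie$, and $e_j=\kappa c_jv$ for $j\ne i$. Then $i$ is a maximizing index and $v_i=d_ic_iv$. Hence $\delta V(e_i)\ge0$ and $\delta W\ge0$, a contradiction.

For $m=1$, note that $K\ne0$ because $A$ is not asymptotically stable. Put $c_j=\max\{Kx:x^\top P_jx\le1\}>0$ and choose $i$ as before. Lemma 1, applied to $P_i$ and $d_iK$, gives $e,v$ with $|Kv|\le c_i/\sqrt\nu$. We can thus choose $e_j$, $j\ne i$, with $e_j^\top P_je_j\le1$ and $Kv_i=d_iKv$. Taking $e_i=e$ gives the same contradiction. ∎

### C. Arbitrary Storage Functions in Discrete Time

Let $m$ be even and identify $\mathbb R^m$ with $\mathbb C^{m/2}$. Given distinct $\lambda_1,\dots,\lambda_p$ on the unit circle, consider the agent with state $x=(z_1,\dots,z_p)$ and dynamics
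$$
z_l[k+1]=\lambda_lz_l[k]+u[k],\qquad z_l,u\in\mathbb C^{m/2}.\tag{10}
$$
This is a real system with $n=mp$ and orthogonal $A$. The Vandermonde matrix $[B,\dots,A^{p-1}B]$ is invertible, so Assumption 1 holds and $\nu=p=n/m$. Gains are arbitrary real matrices and need not be complex-linear. Define
$$
s_t=\sum_{l=1}^p\lambda_l^{-t},\qquad \Lambda=\inf_{\tau\ge0}\Big\{\tau+nm\,\sup_{T\ge1}\frac1T\sum_{t=1}^T(|s_t|-\tau)_+\Big\}.
$$

**Lemma 3 (Expansion of mean width).** For the agent (10), let $F=A+BK$ be Schur stable and put $H_t=-KF^{t-1}B$. Every nonempty compact $C\subset\mathbb R^m$ satisfies
$$
p\,\omega(C)\le\Lambda\sum_{t\ge1}\omega(H_tC).
$$

*Proof.* *Step 1: interpolation.* Let $E_lx=z_l$. Then $E_lB=I$ and $E_lF=\lambda_lE_l+K$, where complex scalars act on the left. Hence
$$
\lambda_l^{-t}H_t=\lambda_l^{-(t-1)}E_lF^{t-1}B-\lambda_l^{-t}E_lF^tB .
$$
Summing over $t\ge1$ and then over $l$ gives $\sum_ts_tH_t=pI$. Multiplication by $s_t$ is $|s_t|$ times an orthogonal map. By (F2),
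$$
p\,\omega(C)\le\sum_{t\ge1}|s_t|\,\omega(H_tC).\tag{11}
$$

*Step 2: the response cannot concentrate on a sparse set of times.* For $G\in\mathbb R^{n\times m}$, define
$$
\phi_t(G)=\omega(KF^{t-1}GC),\qquad\mathsf N(G)=\sum_{t\ge1}\phi_t(G),\qquad\sigma_t=\sup_{\mathsf N(G)\le1}\phi_t(G).
$$
The maps $\phi_t$ and $\mathsf N$ are finite seminorms. Since $\phi_{t+1}(G)=\phi_t(FG)$ and $\mathsf N(FG)\le\mathsf N(G)$, the sequence $\sigma_t$ is nonincreasing. By (F3), $\sigma_t\le\sum_a\phi_t(G_a)$, and therefore $\sum_t\sigma_t\le nm$.

Fix $\tau\ge0$. Put $b_t=(|s_t|-\tau)_+$ and $\beta=\sup_TT^{-1}\sum_{t\le T}b_t$. Summation by parts gives
$$
\sum_tb_t\sigma_t=\sum_T(\sigma_T-\sigma_{T+1})\sum_{t\le T}b_t\le\beta\sum_t\sigma_t\le nm\beta .
$$
Finally, $\omega(H_tC)=\phi_t(B)\le\sigma_t\mathsf N(B)$ and $|s_t|\le\tau+b_t$. The right side of (11) is thus at most $(\tau+nm\beta)\mathsf N(B)$. Take the infimum over $\tau$. ∎

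**Proposition 1 (Choice of frequencies).**

(a) Let $q$ be a prime power, $p=q+1$, and $\lambda_l=\exp(2\pi\mathrm i\,g_l/\ell)$, with $g_l$ and $\ell$ as in (F4). Then $\Lambda<\sqrt q+m^2$.

(b) If the $\lambda_l$ are independent and uniform on the unit circle, then $\Lambda\le22\sqrt{p\lceil\ln n\rceil}$ with probability at least $1-1/n$.

*Proof.* (a) By (F4), $|s_t|^2=q+\sum_{g=0}^{\ell-1}\exp(2\pi\mathrm i\,gt/\ell)$. Thus $|s_t|=p$ if $\ell$ divides $t$, and $|s_t|=\sqrt q$ otherwise. Take $\tau=\sqrt q$. Since $\ell=p^2-q$,
$$
\Lambda\le\sqrt q+m^2p\,\frac{p-\sqrt q}{\ell}=\sqrt q+\frac{m^2p}{p+\sqrt q}<\sqrt q+m^2 .
$$

(b) Put $h=\lceil\ln n\rceil$, $T_0=p^h$ and $M=\sup_TT^{-1}\sum_{t\le T}|s_t|^{2h}$. Expand $|s_t|^{2h}$ into $p^{2h}$ terms $\chi^t$, where each $\chi$ is a monomial in the $\lambda_l^{\pm1}$. At most $h!\,p^h$ of these monomials are identically one. Each of the others is uniform on the circle. Hence $\mathbb E|s_t|^{2h}\le h!\,p^h$ for $t\ge1$.

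All averages with $T\le T_0$ are bounded by $\sum_{t\le T_0}|s_t|^{2h}/t$, whose mean is at most $(1+\ln T_0)h!\,p^h$. For all $T>T_0$, a nonconstant monomial satisfies
$$
\Big|\frac1T\sum_{t\le T}\chi^t\Big|\le\min\Big\{1,\frac2{T_0|1-\chi|}\Big\},
$$
and the right side has mean at most $(1+\ln T_0)/T_0$. Adding these contributions and that of the constant monomials gives
$$
\mathbb EM\le3(1+\ln T_0)h!\,p^h\le3(1+h^2)(hp)^h .
$$
By Markov's inequality, $M\le3n(1+h^2)(hp)^h$ with probability at least $1-1/n$.

Now use $(|s|-\tau)_+\le|s|^{2h}/\tau^{2h-1}$ with $\tau=(nmM)^{1/(2h)}$. On the above event,
$$
\Lambda\le2\tau\le2\big(3n^3(1+h^2)\big)^{1/(2h)}\sqrt{hp}\le2e^{3/2}\sqrt{6hp}<22\sqrt{hp}.\qquad∎
$$

**Theorem 2 (Limit of all max-separable certificates).** Consider DT agents (10), any graph and any common static gain $K$. If the nominal network has a max-separable Lyapunov function, then $r\le\Lambda/p$. In particular, for the frequencies of Proposition 1(a),
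$$
r<\sqrt{\frac mn}+\frac{m^3}{n}.\tag{12}
$$
For independent uniform frequencies, with probability at least $1-1/n$, the bound $r\le22\sqrt{m\lceil\ln n\rceil/n}$ holds for all such graphs and gains.

*Proof.* Put $F_i=A+d_iBK$. Taking a state in which only $e_i$ is nonzero gives $W_i(F_ie_i)<W_i(e_i)$. Hence $F_i$ is Schur stable, and in particular $K\ne0$.

The sets $\Omega_i=\{W_i\le1\}$ are compact neighborhoods of the origin, so $C_i=K\Omega_i$ satisfies $\omega(C_i)>0$. The product $\prod_i\Omega_i=\{W\le1\}$ is forward invariant. Its coordinates can be chosen independently and $a_{ii}=0$, so
$$
F_i\Omega_i+\sum_{j\ge1}a_{ij}(-B)C_j\subset\Omega_i .
$$
Iterate this inclusion $T$ times from $0\in\Omega_i$, and then apply $K$. With $H^{(i)}_t=-d_iKF_i^{t-1}B$, we obtain
$$
\sum_{t=1}^T\sum_{j\ge1}\frac{a_{ij}}{d_i}H_t^{(i)}C_j\subset C_i .
$$
Apply $\omega$, let $T\to\infty$, and use Lemma 3 for the gain $d_iK$. This gives
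$$
\frac p\Lambda\sum_{j\ge1}\frac{a_{ij}}{d_i}\,\omega(C_j)\le\omega(C_i)\qquad\text{for every }i .
$$
By (F1), $r\le\Lambda/p$. Proposition 1 and $p=n/m$ give the two explicit bounds. ∎

Theorem 1 certifies these agents on every normalized graph with $r<\sqrt{m/n}$. For fixed $m$, the bound (12) is therefore asymptotically sharp, including its leading constant.

**Remark 2 (One input).** Take $m=2$ and restrict $u$ to be real. This only restricts the gain, so the resulting single-input agent still requires $r<\sqrt{2/n}+8/n$. Multiplying all $\lambda_l$ by a generic common phase preserves $|s_t|$. It also makes the $2p$ numbers $\lambda_l,\bar\lambda_l$ distinct, so the single-input agent is controllable. Theorem 1 then reaches $r<1/\sqrt n$, and the two bounds agree up to a factor $\sqrt2+o(1)$.

**Remark 3 (The frequencies matter).** If the $\lambda_l$ are the $p$th roots of unity, the substitution $z_l=\sum_{a=1}^p\lambda_l^{a-1}\xi_a$ turns (10) into the shift register $\delta\xi_1=\xi_p+u$, $\delta\xi_{a+1}=\xi_a$. Take normalized weights and $Kx=-\xi_p$. If $\mathcal Ac\le r'c$ and $r'<\vartheta^{p-1}$ with $0<\vartheta<1$, then $\max_{i,a}\vartheta^a\|\xi_{i,a}\|/c_i$ is a Lyapunov function for the errors. Thus (12) cannot hold for all DT agents.

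The next result shows that the obstruction also limits what the controller can do. The underlying idea, that time variation can realize an $\ell_1$ gain, is classical [15].

**Corollary 2.1 (Switching networks).** Fix $\bar r\in(0,1)$. Consider agents (10) with normalized time-varying weights such that $a_{i0}[k]\ge1-\bar r$ for all $i\ge1$ and all $k$.

1. If $\bar r<\sqrt{m/n}$, there are a gain and a $\bar\delta>0$ that give practical synchronization for every $N$ and every such weight sequence.
2. If $\bar r>\Lambda/p$, then for every static gain there is a finite network of identical agents, with periodic weights of this kind, that has a solution whose error does not tend to zero.

*Proof.* (1) The derivation of (9) applies at each time with $c=\mathbf 1$ and $r'=\bar r$.

(2) If $F=A+BK$ is not Schur stable, use one follower that listens only to the leader. Otherwise define $\Phi C=\bar r\sum_{t\ge1}H_tC$.

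Consider the origin-symmetric compact convex sets with $\omega(C)=1$. Identified with their support functions, they form a compact convex set of continuous functions on the sphere. The map $C\mapsto\Phi C/\omega(\Phi C)$ is continuous on this set. Schauder's fixed point theorem and Lemma 3 give a set $C$ with $\Phi C=\beta C$ and $\beta\ge\bar rp/\Lambda>1$. Its span $E$ is invariant under every $H_t$.

Choose $y^1,\dots,y^J\in\beta C$ whose convex hull contains $C$ in its interior relative to $E$. Write $y^a=\bar r\sum_tH_tc_t^a$ with $c_t^a\in C$. Let $(\tilde c_t^a)_{t\in\mathbb Z}$ be the $L$-periodic extension of $c_1^a,\dots,c_L^a$. For $L$ large and $\vartheta>1$ close to one, the points
$$
\tilde y^a=\bar r\sum_{t\ge1}\vartheta^{-t}H_t\tilde c_t^a\in E
$$
are so close to the $y^a$ that their convex hull still contains $C$.

Index the followers by $(a,b)\in\{1,\dots,J\}\times\mathbb Z_L$ and set
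$$
e_{a,b}[k]=-\bar r\sum_{t\ge1}\vartheta^{k-t}F^{t-1}B\,\tilde c^a_{b-k+t}.
$$
Then
$$
e_{a,b}[k+1]=Fe_{a,b}[k]-\bar rB\,\vartheta^k\tilde c^a_{b-k},
$$
and $Ke_{a,b}[k]=\vartheta^k\tilde y^a$ whenever $b\equiv k\pmod L$. So each $\vartheta^k\tilde c^a_{b-k}$ is a convex combination of the current vectors $Ke_{a',b'}[k]$, with coefficients that can be chosen $L$-periodic in $k$.

Use $\bar r$ times these coefficients as follower weights, and give the leader weight $1-\bar r$. To avoid self-loops, take two identical copies of the population and let each listen to the other. The sequences $e_{a,b}$ then solve the nominal error equations. They are unbounded, because some $\tilde y^a$ is nonzero. ∎

### D. Arbitrary Storage Functions in Continuous Time

A standard high-gain splitting shows that Theorem 2 has no CT counterpart.

**Proposition 2 (No limit in CT).** Suppose the CT LMI (2) holds for some $P,\alpha,\bar\delta$, with any value of $\gamma$. On every leader-rooted graph, the gain $K'=-\kappa(B^\top PB)^{-1}B^\top P$ achieves practical synchronization for the same $\bar\delta$ once $\kappa$ is large enough. It has a max-separable, piecewise-quadratic Lyapunov function.

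*Proof.* Use the inner product of $P$, with norm $|\cdot|$. Then $BK'=-\kappa\Pi$, where $\Pi$ is the orthogonal projection onto $\operatorname{im}B$. Put $y_i=\Pi e_i$ and $z_i=e_i-y_i$.

For $z\in\ker\Pi$, apply (2) with $e=z$, $v=w=0$ and $g=\Delta_iz$. This gives $\langle z,(A+\Delta_i)z\rangle\le-\frac\alpha2|z|^2$. Let $M$ bound the operator norms of all admissible $A+\Delta_i$. Then
$$
\begin{aligned}
\delta|z_i|&\le-\tfrac\alpha2|z_i|+M|y_i|+|w_i|,\\
\delta|y_i|&\le M(|y_i|+|z_i|)-\kappa d_i|y_i|+\kappa\sum_{j\ge1}a_{ij}|y_j|+|w_i| .
\end{aligned}
$$
Choose $r'\in(r,1)$ and $c>0$ with $\mathcal Ac\le r'Dc$. Put $h=\max\{1,4M/\alpha\}$ and take
$$
W=\max_i\frac{\max\{|y_i|,|z_i|/h\}}{c_i},\qquad\kappa\ge\frac{M(1+h)+\alpha/4}{d_{\min}(1-r')}.
$$
Whichever term attains the maximum, the corresponding inequality gives $\delta W\le-\frac\alpha4W+\max_i|w_i|/c_i$. This proves ISS, and $W^2$ is piecewise quadratic. ∎

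By Lemma 2 and Remark 1, the hypothesis holds for some $\bar\delta>0$ for every agent satisfying Assumption 1.

## V. Examples

### A. The Oscillator Network of [1]

The agents in [1, Section V] have $\nu=2$. The edge weights are not listed there, and we take them to be one. The only cycle is $3\to5\to4\to6\to3$, with in-degrees $3,2,3,1$. Hence
$$
d_{\min}=1,\qquad\rho(D\mathcal A)=18^{1/4}\approx2.06,\qquad r=18^{-1/4}\approx0.49 .
$$
Condition (7) fails. Moreover, (8) requires $\gamma/\alpha\ge2$, whereas the reported parameters give about $0.185$ in CT and $0.037$ in DT. With unit weights, those parameters therefore cannot satisfy the LMIs. This concerns the reported certificate and does not imply that the reported gains are destabilizing.

After normalizing the weights, Theorem 1 does certify this graph for sufficiently small heterogeneity, since $r<1/\sqrt2$.

### B. Two Followers with No Max-Separable Certificate

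Let two followers listen to each other and to the leader with equal weights, so that $r=1/2$. Use Proposition 1(a) with $m=2$ and $q=16$, so that $n=34$. Then $\Lambda/p<8/17<1/2$. By Theorem 2, no common static gain admits a max-separable Lyapunov function.

Nevertheless, as in [7], the gain $K=-\varepsilon B^\top A$ synchronizes the nominal network for small $\varepsilon>0$. Its modal matrices are $(I-\varepsilon\lambda BB^\top)A$, where $\lambda>0$ is an eigenvalue of $D-\mathcal A$. These matrices are nonexpansive. An eigenvalue of modulus one would give an eigenvector of the orthogonal matrix $A$ in $\ker B^\top$, contradicting controllability.

## VI. Conclusions

For controllable critical agents, normalized weights and sufficiently small heterogeneity, the certificate of [1] reaches exactly $r<1/\nu$, and its LMI can be used up to $r<1/\sqrt\nu$. In CT, non-quadratic storage functions remove the remaining restriction. In DT, for fixed even $m$, there are agents for which no max-separable Lyapunov function improves on $\sqrt{m/n}$ by more than a factor $1+O(n^{-1/2})$. For those agents the quadratic LMI is also asymptotically optimal among common static gains on switching networks.

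A substantial worst-case improvement in DT must therefore change the type of certificate or the controller. Sum-separable and finite-step Lyapunov functions on fixed graphs, agent-dependent gains, and dynamic controllers all lie outside Theorem 2. We have not determined the sharp constant for one input, or the largest certifiable $\bar\delta$ on a given graph.
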